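# Convergence analysis of Cesàro means of nonexpansive mappings: the sharp worst-case rate under uniform convexity of power type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruck proved that the Cesàro means $T_nx$ of a nonexpansive self-mapping of a bounded closed convex set in a uniformly convex Banach space satisfy $\|T_nx-TT_nx\|\to0$. We determine the worst-case rate, up to the constant in the exponent, for spaces with modulus of convexity of power type. In each such space the residual is $O(\exp(-c\sqrt{\log n}))$. Conversely, $\ell_2$ has uniformly smooth, 2-uniformly convex norms, arbitrarily close to the usual one, that admit an orbit for which every convex combination of $x,Tx,\dots,T^nx$ has residual at least $\exp(-K\sqrt{\log n})$ for all large $n$. Thus the Hilbert space rate $n^{-1/2}$ has no polynomial analogue for this class, whatever convex weights are used.

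*MSC:* 47H09, 47H10, 47H25, 46B20

*Keywords:* Cesàro means; Nonexpansive mapping; Rate of convergence; Uniformly convex space; Approximate fixed point

## 1. Introduction

Let $X$ be a real Banach space and let $C\subset X$ be nonempty, closed and convex. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. Its *Cesàro means* and its sets of *approximate fixed points* are
$$T_nx=\frac1{n+1}\sum_{i=0}^nT^ix,\qquad F_s(T)=\{x\in C:\|x-Tx\|\le s\}.$$

The space $X$ is *uniformly convex* if its modulus of convexity
$$\delta_X(t)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\}$$
is positive on $(0,2]$. For $q\ge2$ and $0<c\le1$, we call $X$ *$(q,c)$-convex* if
$$\|x+y\|^q+\|x-y\|^q\ge2\|x\|^q+2c\|y\|^q,\quad\forall x,y\in X.\tag{1.1}$$
This holds for some $c$ exactly when $\delta_X$ is of power type $q$ [1]. The $(2,1)$-convex spaces are the Hilbert spaces.

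In 1975, Baillon [2] proved that in a Hilbert space $T_nx$ converges weakly to a fixed point, if there is one. In that setting, $\operatorname{diam}C\le1$ gives the classical estimate
$$\|T_nx-TT_nx\|\le(n+1)^{-1/2}.\tag{1.2}$$
In 1981, continuing [3], Bruck obtained the following result.

**Theorem 1.1** ([4]). *Let $X$ be uniformly convex, $C$ bounded and $T:C\to C$ nonexpansive. For each $\varepsilon>0$ there is $s>0$ with $\operatorname{conv}F_s(T)\subset F_\varepsilon(T)$. Moreover, $\|T_nx-TT_nx\|\to0$ uniformly in $x\in C$.*

This property is what makes Cesàro means useful in algorithms. It underlies the iteration of Shimizu and Takahashi [5],
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n.\tag{1.3}$$
Deepho, Martínez-Moreno, Sitthithakerngkiet and Kumam [6] use it, as their Lemma 2.4, in a hybrid projection method for split equilibrium problems and systems of variational inequalities. They examine the speed of that method numerically. Their lemma is stated for uniformly convex spaces and carries no rate, which leads to two problems.

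**Problem 1** (*The rate*). How fast is the convergence in Theorem 1.1? Is it polynomial when $\delta_X$ is of power type?

**Problem 2** (*The weights*). Can other convex combinations of the iterates do essentially better?

In 2022, Freund and Kohlenbach [7] extracted an explicit rate from Bruck's proof; see also [8,9]. Their bound repeatedly composes a function built from $\delta_X$. Even for power type moduli, it requires a number of iterates at least exponential in $1/\varepsilon$ to reach residual $\varepsilon$. We know of no earlier lower bound that excludes a polynomial rate.

In this paper, we solve both problems for the class of spaces with power type modulus and sets of diameter at most 1.

- Theorem 3.1 shows that $\exp(O(\log^2(1/\varepsilon)))$ iterates suffice. It also gives an explicit bound in every uniformly convex space.
- Theorem 3.2, our main result, shows that $\exp(c\log^2(1/\varepsilon))$ iterates can be necessary, for all convex weights at once. This happens in a $(2,c')$-convex space for each $c'<1$.

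The lower bound uses a norm built for the purpose. We do not assert it for a prescribed space such as $L^p$.

Several ingredients are borrowed. The upper bound combines the classical resolvent proof that the domain of an $m$-accretive operator has convex closure with Maurey's sampling argument, which Bruck also used. The lower bound uses the entropy, a standard example of an approximately convex function far from all convex ones (cf. [10]). It also defines a norm by a supremum over trajectories, an idea going back to Rota and Strang [11]. The trajectories belong to a slow–fast switched system of the kind studied in [12].

## 2. Preliminaries

The letter $K$ denotes positive absolute constants, which may change from line to line. We write $|\cdot|$ for Euclidean norms, including the Frobenius norm of a matrix. We use Day's theorem [13]: if $X$ is uniformly convex and $1<q<\infty$, then $L^q([0,1];X)$ is uniformly convex.

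Let $0<\epsilon<1/2$. A norm $\|\cdot\|$ on a Hilbert space is called *$\epsilon$-round* if $\|\cdot\|^2\le(1+\epsilon)|\cdot|^2$ and $\|\cdot\|^2-(1-\epsilon)|\cdot|^2$ is convex. This property passes to weighted $\ell_2$-sums.

**Lemma 2.1.** *An $\epsilon$-round norm is $(2,1-2\epsilon)$-convex and satisfies $\|x\|^2\ge(1-\epsilon)|x|^2$. If the spaces $X_L$ are $\epsilon_L$-round with $\epsilon_L\to0$, and each squared norm has a Lipschitz gradient, then their $\ell_2$-sum is uniformly smooth.*

**Proof.** The function $\phi=\|\cdot\|^2-(1-\epsilon)|\cdot|^2$ is convex, even and zero at the origin. Hence $0\le\phi\le2\epsilon|\cdot|^2$. Also,
$$\|x+y\|^2+\|x-y\|^2-2\|x\|^2\ge2(1-\epsilon)|y|^2\ge2(1-2\epsilon)\|y\|^2.$$
Convexity gives $|\nabla\phi(x)|\le8\epsilon|x|$. So on $X_L$ the gradient of the squared norm differs from $2x$ by at most $10\epsilon_L|x|$. On the sum, the gradient is therefore a uniform limit of Lipschitz maps on bounded sets. It is then uniformly continuous on bounded sets, which gives uniform smoothness. □

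Let $L$ be a large integer. Put
$$N=2^L,\qquad D=\Big\{x\in\mathbb R^N:\ x_i\ge N^{-2},\ \sum_ix_i\le1\Big\}.$$
For $x\in D$ and $\|b\|_1=1$, set
$$I_1=\sum_i\frac{b_i^2}{x_i},\qquad I=\sum_i|b_i|\Big(\frac{|b_i|}{x_i}\Big)^{5/4}.$$
The Cauchy–Schwarz and Jensen inequalities give
$$1\le I_1\le I,\qquad\sum_i|b_i|\,(|b_i|/x_i)^{1/4}\le I.\tag{2.1}$$
In the next two lemmas, primes denote derivatives at $x$ in the direction $b$. The first lemma gives bounded random functions that become strongly convex along any prescribed direction after a mild change of measure.

**Lemma 2.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For each large $L$ there are a finite probability space $\Omega_0$ and smooth functions $\varphi_\omega:\mathbb R^N\to[0,1]$, $\omega\in\Omega_0$, whose derivatives of order at most three are bounded by $N^K$ on $D$. For each $b$ with $\|b\|_1=1$ there is $\nu^0\ge0$ on $\Omega_0$ such that $\mathbb E\nu^0=1$, $\|\nu^0\|_{L^2}\le1/c_0$ and*
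$$\mathbb E[\nu^0\varphi'']\ge c_0I,\qquad\mathbb E[\nu^0|\varphi''|]\le I/c_0,\quad\forall x\in D.$$

**Proof.** Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^jt)=1$ for $t>0$. For $1\le i\le N$ and $-1\le j\le2L+1$, put
$$f_{ij}(x)=\tfrac12(2^jx_i)^{3/4}\chi(2^jx_i)\in[0,1].$$
In a neighbourhood of $D$ we have
$$\sum_j2^{-3j/4}f_{ij}(x)=\tfrac12x_i^{3/4}.\tag{2.2}$$
The function $f_{ij}$ and its derivatives vanish unless $x_i/2\le2^{-j}\le2x_i$, which allows at most three values of $j$. Moreover, $|f_{ij}'|\le K|b_i|/x_i$ and $|f_{ij}''|\le Kb_i^2/x_i^2$.

We will fix absolute constants $S\ge1$ and $\varepsilon_0<1/2$. Let $\omega$ be a random set that contains each pair $(i,j)$ independently with probability $p_j=\varepsilon_02^{-j}$. Define
$$\varphi_\omega=\prod_{(i,j)\in\omega}(1-f_{ij}).$$
At each point at most $3N$ factors have nonzero derivatives, so the derivative bounds follow.

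Put $\pi_{ij}=|b_i|^{1/4}2^{-3j/4}$ if $2^{-j}\le S|b_i|$, and $\pi_{ij}=0$ otherwise. Let $\tilde\nu(\omega)=\sum_{(i,j)\in\omega}\pi_{ij}/p_j$. Summing geometric series, we get
$$\mathbb E\tilde\nu=\sum\pi_{ij}\le KS^{3/4},\qquad\operatorname{Var}\tilde\nu\le\sum\pi_{ij}^2/p_j\le K\sqrt S/\varepsilon_0.$$
If $|b_i|\ge N^{-2}$, then $\pi_{ij}\ge|b_i|/2$ for some $j$. Hence $\mathbb E\tilde\nu\ge1/4$. By (2.1), the sums $\sum\pi_{ij}|f_{ij}'|$ and $\sum\pi_{ij}|f_{ij}''|$ are at most $KI$.

Differentiating (2.2) twice gives $-\sum|b_i|^{1/4}2^{-3j/4}f_{ij}''=\frac3{32}I$. The nonzero terms of this sum with $\pi_{ij}=0$ have $|b_i|/x_i<2/S$. Their absolute values total at most $KS^{-5/4}$. Fix $S$ so large that this is at most $1/32$. Then
$$-\sum\pi_{ij}f_{ij}''\ge I/16.\tag{2.3}$$

Conditionally on $(i,j)\in\omega$, write $\varphi=(1-f_{ij})\Phi$, where $\Phi$ is the product of the other factors. The product rule and independence give
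$$\mathbb E(1-\Phi)\le K\varepsilon_0,\qquad\mathbb E|\Phi'|\le K\varepsilon_0,\qquad\mathbb E|\Phi''|\le K\varepsilon_0I_1.$$
Since $\varphi''+f_{ij}''=f_{ij}''(1-\Phi)-2f_{ij}'\Phi'+(1-f_{ij})\Phi''$, it follows that
$$\sum\pi_{ij}\,\mathbb E\big[|\varphi''+f_{ij}''|\ \big|\ (i,j)\in\omega\big]\le K\varepsilon_0I.\tag{2.4}$$
For any function $U$ we have $\mathbb E[\tilde\nu U]=\sum\pi_{ij}\mathbb E[U\mid(i,j)\in\omega]$. So (2.3) and (2.4), with $\varepsilon_0$ small, give $\mathbb E[\tilde\nu\varphi'']\ge I/32$ and $\mathbb E[\tilde\nu|\varphi''|]\le KI$. Take $\nu^0=\tilde\nu/\mathbb E\tilde\nu$. □

Let $a^i\in D$ have $i$-th coordinate $\frac12+2N^{-2}$ and all other coordinates $2N^{-2}$. Put $\Delta=\operatorname{conv}\{a^1,\dots,a^N\}$ and $m=\frac1N\sum_ia^i$. The $N^{-2}$-neighbourhood of $\Delta$ lies in $D$.

**Lemma 2.3.** *There are absolute constants $\beta\in(0,1)$ and $K_0\ge1$ such that the following holds for large $L$, with $B=\exp(K_0L)$. There are a finite probability space $\Omega$, functions $g_\omega$ ($\omega\in\Omega$) smooth near $D$, and a closed convex set $\mathcal A\subset\mathbb R^\Omega$ containing $0$, for which the quantities*
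$$k_\omega=\exp(g_\omega(x)-h_\omega),\qquad\lambda=\mathbb Ek\qquad(x\in D,\ h\in\mathcal A)$$
*satisfy (a)–(c).*

(a) *On $D$, $g_\omega\le L^2$ and the derivatives of $g_\omega$ of orders $1,2,3$ have norm at most $B$. Also $g_\omega(m)\ge0$ and $g_\omega(a^i)\le-\beta L^2$.*

(b) *$|h_\omega-\mathbb Eh|\le L$ and $1/B\le k_\omega/\lambda\le B$. If $x(t)\in D$ is continuous, then the equation $\dot h=k$ leaves $\mathcal A$ forward invariant.*

(c) *For each unit vector $e\in\mathbb R^N$ there is $\nu\ge0$ on $\Omega$, with $\|\nu\|_{L^2}\le B$, such that*
$$\mathbb E[\nu k\langle\nabla^2g(x)e,e\rangle]\ge\lambda/B,\quad\forall x\in D,\ h\in\mathcal A.$$

**Proof.** Choose $\alpha>0$ with $\exp(2\alpha)=1+c_0^2/2$, and put $\alpha_1=\alpha c_0/8$. Let $\Omega=\Omega_0^L$ and $H(x)=-\sum x_i\log x_i$. Define
$$g_\omega=\alpha\sum_{l=1}^L\varphi_{\omega_l}+\alpha_1L\,(H-H(m)).$$
We have $H\le\log N$ on $D$, $H(m)\ge\frac12\log N$ and $H(a^i)\le2$. This gives (a) with $\beta=\alpha_1/4$.

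Call $\omega,\omega'$ neighbours if they differ in one coordinate. Let $\mathcal A$ consist of the $h$ with $|h_\omega-h_{\omega'}|\le\alpha$ for all neighbours. Neighbours also satisfy $|g_\omega-g_{\omega'}|\le\alpha$, so $k_\omega/k_{\omega'}\le\exp(2\alpha)$. Chaining at most $L$ neighbours gives the bounds in (b). If $h_\omega-h_{\omega'}>\alpha$, then $k_\omega<k_{\omega'}$, which proves the invariance.

For (c), put $b=e/\|e\|_1$ and $\nu(\omega)=\prod_l\nu^0(\omega_l)$. Then $\|\nu\|_{L^2}\le c_0^{-L}$. Fix all coordinates of $\omega$ except the $l$-th, and let $k_*$ be the minimum of $k$ over that coordinate. Then $k_*\le k\le(1+c_0^2/2)k_*$. Integrating in $\omega_l$ and using Lemma 2.2, we obtain
$$\mathbb E_l[\nu^0k\varphi_{\omega_l}'']\ge\tfrac12c_0Ik_*\ge\tfrac14c_0I\,\mathbb E_l[\nu^0k].$$
Since $H''=-I_1\ge-I$, summation over $l$ gives
$$\mathbb E[\nu kg'']\ge\alpha_1LI\,\mathbb E[\nu k]\ge\alpha_1L\exp(-2\alpha L)\lambda.$$
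Now (c) follows from $\|e\|_1\ge1$. □

The last lemma turns a family of slow–fast linear systems into a norm.

**Lemma 2.4.** *Let $E,P$ be finite-dimensional Euclidean spaces, and let $M$ exceed a suitable absolute constant. Let $A_1,\dots,A_4$ be linear operators depending continuously on $z$ in a compact set $\mathcal K$. Assume that $\|A_i\|\le M$ and $\langle A_4p,p\rangle\le-|p|^2/M$. Assume also that, for each piecewise continuous path $z(t)\in\mathcal K$ and each fixed $e\in E$, the solution of $\dot p=A_3e+A_4p$, $p(0)=0$, satisfies*
$$\int_0^t\langle A_1e+A_2p,e\rangle\ge t|e|^2/M,\quad\forall t\ge M.\tag{2.5}$$
*Put $\rho=M^{-22}$ and $\theta=M^{-14}$. For $\zeta=(e,p)\in E\times P$, define*
$$J_z\zeta=\big(-\rho(A_1e+A_2p),\ A_3e+A_4p\big),\qquad|\zeta|_*^2=|e|^2+\theta^2|p|^2.$$
*Then there is a norm, $M^{-1}$-round with respect to $|\cdot|_*$, whose square $\mathcal N$ has a Lipschitz gradient and satisfies $\langle\nabla\mathcal N(\zeta),J_z\zeta\rangle_*\le0$ for all $\zeta$ and $z$.*

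**Proof.** **Step 1.** We show that solutions of $\dot\zeta=J_{z(t)}\zeta$ decay over the time $\tau=M^{14}$.

Let $\zeta(0)=(e_0,p_0)$ and $d=\max_{t\le\tau}|e(t)-e_0|$. Let $p^0$ be the solution in (2.5) for $e_0$. For $t\le\tau$,
$$|p^0|\le M^2|e_0|,\qquad|p-p^0|\le\exp(-t/M)|p_0|+M^2d.$$
Hence $e(t)=e_0-\rho V(t)+r(t)$, where $V(t)=\int_0^t(A_1e_0+A_2p^0)$ and
$$\rho|V|\le2M^{-5}|e_0|,\qquad|r|\le M^{-20}|p_0|+2M^{-5}d.$$
It follows that
$$d\le4M^{-5}|e_0|+2M^{-20}|p_0|,\qquad|p(t)|\le\big(\exp(-t/M)+2M^{-18}\big)|p_0|+2M^2|e_0|,\tag{2.6}$$
and that $|r|\le8M^{-10}|e_0|+2M^{-20}|p_0|$. By (2.5),
$$|e_0-\rho V(\tau)|\le(1-M^{-9}+2M^{-10})|e_0|.$$
With $\gamma=M^{-9}/2$, we get $|e(\tau)|\le(1-\gamma)|e_0|+2M^{-20}|p_0|$. Therefore
$$|e(\tau)|^2\le(1-\gamma)|e_0|^2+8M^{-31}|p_0|^2,\qquad|p(\tau)|^2\le\tfrac18|p_0|^2+8M^4|e_0|^2.$$
So $Q(\zeta)=|e|^2+M^{-30}|p|^2$ satisfies $Q(\zeta(\tau))\le(1-\gamma/2)Q(\zeta(0))$.

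**Step 2.** We construct a convex Lyapunov function.

Put $a=\gamma/(2\tau)=M^{-23}/4$ and
$$\mathcal N_1(\zeta)=\sup\ \exp(at)\,Q(\zeta(t)),\qquad\mathcal N_2(\zeta)=\mathcal N_1(\zeta)+\theta^2|p|^2.$$
The supremum is over all $t\ge0$ and all paths, with $\zeta(0)=\zeta$. By Step 1 it can be restricted to $t\le\tau$. For such $t$, (2.6) shows that the quadratic form
$$\zeta\mapsto\exp(at)Q(\zeta(t))+\theta^2|p|^2$$
lies between $(1-KM^{-2})|\zeta|_*^2$ and $(1+KM^{-2})|\zeta|_*^2$. As a supremum of such forms, $\mathcal N_2$ is the square of a $(2M)^{-1}$-round norm.

Concatenating paths gives $\mathcal N_1(\exp(tJ_z)\zeta)\le\exp(-at)\mathcal N_1(\zeta)$. Along the same trajectory,
$$\tfrac d{dt}|p|^2\le-|p|^2/M+M^3|e|^2.$$
Since $|e|^2\le\mathcal N_1$ and $\theta^2M^3\le a/2$, every subgradient $\xi$ of $\mathcal N_2$ at $\zeta$ satisfies
$$\langle\xi,J_z\zeta\rangle_*\le-\tfrac a2\mathcal N_2(\zeta).\tag{2.7}$$

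**Step 3.** We smooth the norm.

Let $\mathcal N(\zeta)=\min_{\zeta'}\{\mathcal N_2(\zeta')+|\zeta-\zeta'|_*^2/(2s)\}$ be the Moreau envelope [14]. It is even and 2-homogeneous, it is at most $\mathcal N_2$, and its gradient is Lipschitz. Its modulus of strong convexity is at least $\mu/(1+s\mu)$, where $\mu$ is that of $\mathcal N_2$. So for small $s$ it is the square of an $M^{-1}$-round norm.

The gradient $\xi=\nabla\mathcal N(\zeta)$ is a subgradient of $\mathcal N_2$ at $\zeta'=\zeta-s\xi$, and so $|\xi|_*\le K|\zeta'|_*$. By (2.7),
$$\langle\xi,J_z\zeta\rangle_*\le-\tfrac a2\mathcal N_2(\zeta')+s\langle\xi,J_z\xi\rangle_*\le0$$
for all $z$ and $\zeta$, once $s$ is small enough. □

## 3. Main results

**Theorem 3.1.** *Let $X$ be uniformly convex, let $1<q<\infty$, and let $\delta$ be the modulus of convexity of $L^q([0,1];X)$. Let $C\subset X$ be closed and convex with $\operatorname{diam}C\le1$, and let $T:C\to C$ be nonexpansive. For $0<\varepsilon\le1/2$, put*
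$$k=\lceil\delta(1)^{-1}\log(1/\varepsilon)\rceil,\qquad s(\varepsilon)=\varepsilon\,\delta(\varepsilon/k)^k.$$
*Then:*

(a) $\operatorname{conv}F_{s(\varepsilon)}(T)\subset F_{5\varepsilon}(T)$.

(b) *$\|T_nx-TT_nx\|\le5\varepsilon$ for all $x\in C$ and $n\ge s(\varepsilon)^{-q}$.*

(c) *If $X$ is $(q,c)$-convex, there is $\Lambda=\Lambda(q,c)$ such that*
$$\|T_nx-TT_nx\|\le\Lambda\exp\big(-\sqrt{\log n}/\Lambda\big),\quad\forall x\in C,\ n\ge1.$$

**Proof.** **Step 1.** Let $a,b\in F_s(T)$ with $s>0$, and let $0<\eta\le1/2$. We show that $z=(a+b)/2$ is within $\eta$ of $F_{s/\delta(\eta)}(T)$.

Put $\lambda=\eta\delta(\eta)/s$. The contraction principle gives $u\in C$ with $u+\lambda(u-Tu)=z$. Let $r=\|a-b\|/2$ and $R=r+\lambda s\le1$. From
$$(1+\lambda)(u-a)=z-a+\lambda(Tu-a),\qquad\|Tu-a\|\le\|u-a\|+s,$$
we get $\|u-a\|\le R$. In the same way, $\|u-b\|\le R$.

Suppose that $\|u-z\|>\eta$. Then $R>\eta$. The vectors $u-a$ and $b-u$ are more than $\eta R$ apart, and their midpoint has norm $r$. Hence $r\le R(1-\delta(\eta))$, and
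$$\eta\delta(\eta)=R-r\ge R\delta(\eta)>\eta\delta(\eta),$$
a contradiction. So $\|u-z\|\le\eta$ and $\|u-Tu\|=\|u-z\|/\lambda\le s/\delta(\eta)$.

**Step 2.** We prove (a).

By Step 1 and induction on $j$, the mean of $2^j$ points of $F_s(T)$ is within $j\eta$ of $F_{s/\delta(\eta)^j}(T)$. Take $j=k$, $\eta=\varepsilon/k$ and $s=s(\varepsilon)$. Then every mean of $2^k$ points of $F_s(T)$ is within $\varepsilon$ of $F_\varepsilon(T)$.

Write $u\in\operatorname{conv}F_s(T)$ as the expectation of a finitely valued random point of $F_s(T)$. Let $Z_j$ be the mean of $2^j$ independent copies, minus $u$. If $Z_j'$ is an independent copy of $Z_j$, Jensen's inequality gives $\|Z_j-Z_j'\|_{L^q}\ge\|Z_j\|_{L^q}$. Thus
$$\|Z_{j+1}\|_{L^q}\le(1-\delta(1))\|Z_j\|_{L^q},$$
and so $\|Z_k\|_{L^q}\le\varepsilon$. Hence $u$ is within $2\varepsilon$ of $F_\varepsilon(T)$, and $\|u-Tu\|\le5\varepsilon$.

**Step 3.** We prove (b).

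Give $Y=X^{n+1}$ the norm $(\frac1{n+1}\sum\|u_i\|^q)^{1/q}$. Then $L^q([0,1];Y)$ is isometric to $L^q([0,1];X)$. So (a) applies, with the same $\delta$, to the nonexpansive mapping
$$\mathbf T(u_0,\dots,u_n)=(Tu_n,Tu_0,\dots,Tu_{n-1})$$
of $C^{n+1}$. The point $(x,Tx,\dots,T^nx)$ and all its cyclic shifts have residual at most $(n+1)^{-1/q}$. Their mean is $(T_nx,\dots,T_nx)$, whose residual is $\|T_nx-TT_nx\|$.

**Step 4.** We prove (c).

Inequality (1.1) integrates to $L^q([0,1];X)$ and gives $\delta(t)\ge\frac cq(t/2)^q$. Hence
$$q\log(1/s(\varepsilon))\le\Lambda_1\log^2(1/\varepsilon),\qquad\Lambda_1=\Lambda_1(q,c).\tag{3.1}$$
Apply (b) with $\varepsilon=\exp(-\sqrt{(\log n)/\Lambda_1})$. If this number exceeds $1/2$, use $\operatorname{diam}C\le1$ instead. □

**Theorem 3.2.** *There is an absolute constant $K$ with the following property. For each $0<\epsilon<1/2$ there are an $\epsilon$-round, uniformly smooth norm on $\ell_2$, a compact convex set $C$ of diameter at most $1$, a nonexpansive mapping $T:C\to C$ and a point $x\in C$ such that, for all sufficiently large $n$,*
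$$\|u-Tu\|\ge\exp\big(-K\sqrt{\log n}\big),\quad\forall u\in\operatorname{conv}\{x,Tx,\dots,T^nx\}.$$
*In particular, the norm is $(2,1-2\epsilon)$-convex, and the bound holds for $u=T_nx$.*

The idea is to let a coordinate $h$ grow with velocity $k$. This velocity is negligible over the vertices of $\Delta$ but not over its centre. Two auxiliary variables record the convexity in Lemma 2.3(c) and convert it into a slow contraction along $\Delta$. That contraction is what allows the flow to be nonexpansive.

**Proof.** Fix a large $L$ and take the objects of Lemma 2.3. Put
$$\kappa=B^{-K_1},\qquad M=\kappa^{-2},\qquad\rho=M^{-22},\qquad\theta=M^{-14},\qquad\sigma=\exp(-L^2),$$
where $K_1$ is a sufficiently large absolute constant. In Steps 1–3, $O(t)$ denotes a quantity of norm at most $B^Kt$, with $K$ independent of $K_1$. We write $\|\cdot\|_2$ for norms in $L^2(\Omega)$.

**Step 1.** We define a flow and a convex set.

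The state is $z=(x,h,y,Z)$, with $x\in\mathbb R^N$, $h_\omega\in\mathbb R$, $y_\omega\in\mathbb R^N$ and $Z_\omega\in\mathbb R^{N\times N}$. Put $G=\nabla^2g+\nabla g\,\nabla g^\top$. Suppressing the index $\omega$, let $\dot z=\mathcal F(z)$ be the system
$$\begin{cases}\dot x=-\rho\,\mathbb E[k(Gy-Z^\top\nabla g)],\\ \dot h=k,\\ \dot y=\kappa(k\nabla g-\lambda y),\\ \dot Z=k(y\nabla g^\top-Z).\end{cases}\tag{3.2}$$
For $s\le4L^2$, let $\mathcal K_s$ be the compact convex set defined by
$$h\in\mathcal A,\quad0\le\mathbb Eh\le s,\quad\operatorname{dist}(x,\Delta)\le\rho\,\mathbb Eh,\quad|y_\omega|\le\kappa B^2\mathbb Eh,\quad|Z_\omega|\le\kappa B^4.$$
On $\mathcal K:=\mathcal K_{4L^2}$, the point $x$ is interior to $D$, and $y_\omega,Z_\omega=O(\kappa)$.

Consider a solution starting in $C_L:=\mathcal K_{3L^2}$, for as long as $x\in D$ and $\mathbb Eh\le4L^2$. By Lemma 2.3(b), $h$ stays in $\mathcal A$. We have $\frac d{dt}\mathbb Eh=\lambda$ and $\frac d{dt}|y_\omega|\le\kappa B^2\lambda$, so the bound on $y$ persists. Then $|y\nabla g^\top|\le\kappa B^4$, so the bound on $Z$ persists. Consequently $|\dot x|\le\rho\lambda\,O(\kappa)\le\rho\lambda$, and the bound on $x$ persists.

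Moreover, $\lambda\le\sigma$ whenever $\mathbb Eh\ge3L^2$. Hence the flow $S_t$ exists on $C_L$ for $0\le t\le1$. It takes values in $\mathcal K_{3L^2+\sigma}$ and moves $x$ by at most $4L^2\rho$.

Identify $x\in\Delta$ with $(x,0,0,0)\in C_L$, and define
$$R_Lz=(1-\sigma)S_1z+\sigma m.$$
Since $(1-\sigma)(3L^2+\sigma)\le3L^2$, the mapping $R_L$ sends $C_L$ into itself.

**Step 2.** We compute $J_z=D\mathcal F(z)/\lambda$ for $z\in\mathcal K$.

Denote a tangent vector by $(e,v,w,W)$. Put
$$\bar k=k/\lambda,\qquad u=\langle\nabla g,e\rangle-v,\qquad d=\bar k(Ge-v\nabla g),\qquad f=\mathbb E[\bar k(Gw-W^\top\nabla g)].$$
The variation of $k$ is $ku$, and that of $k\nabla g$ is $\lambda d$. So $\dot\zeta=J_z\zeta$ reads
$$\begin{cases}\dot e=-\rho(f+r_1),\\ \dot v=\bar ku,\\ \dot w=\kappa(d-w+r_2),\\ \dot W=\bar k(w\nabla g^\top-W)+r_3.\end{cases}\tag{3.3}$$
Each $r_i$ is linear in $(e,v)$, and each of its terms contains a factor $y$ or $Z$. Hence
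$$|r_1|,\ \|r_2\|_2,\ \|r_3\|_2=O\big(\kappa(|e|+\|v\|_2)\big).$$

Let $p=(v,w,W)$ and $|p|^2=\|v\|_2^2+\|w\|_2^2+\kappa^2\|W\|_2^2$. Then (3.3) has the form required in Lemma 2.4, with $A_1e+A_2p=f+r_1$. All four operators have norm $O(1/\kappa)\le M$.

Put $(t_1,t_2,t_3)=(\|v\|_2,\|w\|_2,\kappa\|W\|_2)$. Taking $e=0$ in (3.3) and using Young's inequality, we get
$$\langle A_4p,p\rangle\le-\frac{t_1^2+t_3^2}B-\kappa t_2^2+O\big(\kappa(t_1t_2+t_2t_3+t_1t_3)\big)\le-\frac\kappa2|p|^2\le-\frac{|p|^2}M.$$

**Step 3.** We verify (2.5).

Fix a unit vector $e$ and a path in $\mathcal K$. Solve the last three equations of (3.3) with $p(0)=0$. They give, in turn,
$$|v_\omega|\le B,\qquad\|d\|_2=O(1),\qquad\|w\|_2=O(1),\qquad\|\dot w\|_2=O(\kappa),$$
and
$$d=w+\dot w/\kappa+O(\kappa).\tag{3.4}$$
The vector $\Gamma=We-vw$ satisfies
$$\dot\Gamma=-\bar k\Gamma+r_3e-v\dot w,\qquad\Gamma(0)=0.$$
Thus $\|\Gamma\|_2=O(\kappa)$. By the definitions of $f$ and $d$,
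$$\langle f,e\rangle=\mathbb E\langle w,d\rangle-\mathbb E[\bar k\langle\nabla g,\Gamma\rangle].$$
Inserting (3.4) and using $w(0)=0$, we obtain
$$\int_0^t\langle f+r_1,e\rangle\ge\int_0^t\|w\|_2^2-O(\kappa t).\tag{3.5}$$

It remains to bound $w$ from below. We have the identity
$$\langle e,d\rangle=\bar k\langle\nabla^2g\,e,e\rangle+\bar ku^2+v\dot v.$$
Let $\nu$ be given by Lemma 2.3(c). It depends on $e$ but not on time, so
$$\int_0^t\mathbb E[\nu\langle e,d\rangle]\ge t/B+\tfrac12\mathbb E[\nu v(t)^2]\ge t/B.$$
For $t\ge M=\kappa^{-2}$, (3.4) now gives
$$\int_0^t\mathbb E[\nu\langle e,w\rangle]\ge t/B-O(\kappa^{-1}+\kappa t)\ge t/(2B).$$
Since $\|\nu\|_2\le B$, the Cauchy–Schwarz inequality yields $\int_0^t\|w\|_2^2\ge t/(4B^4)$. The right side of (3.5) is therefore at least $t/(8B^4)\ge t/M$. This is (2.5).

**Step 4.** Let $X_L$ be the state space with the norm given by Lemma 2.4. We show that $R_L$ is nonexpansive and that:

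(i) $\|R_La^i-a^i\|\le s_L:=3\exp(-\beta L^2)$ for all $i$;

(ii) if $u_1,\dots,u_N\in\Delta$ have mean $m$ and $u_{N+1}=u_1$, then $\max_i\|R_Lu_i-u_{i+1}\|\ge\theta/10$.

The difference $\zeta$ of two solutions in the convex set $\mathcal K$ satisfies $\dot\zeta=\int_0^1\lambda(z_s)J_{z_s}\zeta\,ds$, where $z_s$ runs over the segment between them. By Lemma 2.4, $\|\zeta\|$ is nonincreasing. So $S_1$ and $R_L$ are nonexpansive.

Likewise $\mathcal F(S_tz)$ solves the variational equation, so its norm is nonincreasing. Hence
$$\|S_1a^i-a^i\|\le\|\mathcal F(a^i)\|=\|(0,k,\kappa k\nabla g,0)\|\le\exp(-\beta L^2),$$
by Lemma 2.3(a). The set $\mathcal K$ lies in the unit ball of $X_L$, because $|x|\le0.7$ and the other components carry the weight $\theta$. This proves (i).

Suppose that (ii) fails. The $x$-component of $R_Lu_i$ is within $4L^2\rho+\sigma\le\theta/2$ of $u_i$. Since $\|\cdot\|\ge\frac12|\cdot|_*$, we get $|u_i-u_{i+1}|\le\theta$ for all $i$. Hence $|u_1-m|\le N\theta$.

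Along the trajectory from $u_1$ we then have $|x(t)-m|\le(N+1)\theta\le1/B$ for $t\le1$. So $g_\omega(x(t))\ge-1$, and
$$\tfrac d{dt}\exp(h_\omega)=\exp(g_\omega)\ge\exp(-1).$$
Thus $h_\omega(1)>0.31$ for every $\omega$. The $h$-component of $u_2$ is zero, so $\|R_Lu_1-u_2\|\ge0.15\,\theta$. This contradiction proves (ii).

**Step 5.** We assemble the example.

Give $Y_L=X_L^N$ the norm $(\frac1N\sum\|u_i\|^2)^{1/2}$. On $C_L^N$, define
$$\Sigma(u_1,\dots,u_N)=(u_N,u_1,\dots,u_{N-1}),\qquad\mathbf R_L(u_1,\dots,u_N)=\Sigma(R_Lu_1,\dots,R_Lu_N).$$
Put $\mathbf a_L=(a^1,\dots,a^N)$. By (i) and induction, $\|\mathbf R_L^j\mathbf a_L-\Sigma^j\mathbf a_L\|\le js_L$.

So a convex combination $\mathbf u$ of the points $\mathbf R_L^j\mathbf a_L$, $0\le j\le n$, is within $ns_L$ of a convex combination of the points $\Sigma^j\mathbf a_L$. The entries of the latter lie in $\Delta$ and have mean $m$. By (ii),
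$$\|\mathbf u-\mathbf R_L\mathbf u\|\ge N^{-1/2}\theta/10-2ns_L.\tag{3.6}$$

Let $X$ be the $\ell_2$-sum of the spaces $Y_L$, $L\ge L_0$. For large $L_0$, this is $\ell_2$ with an $\epsilon$-round norm, and it is uniformly smooth by Lemma 2.1. Define
$$C=\{(2^{-L}\mathbf u_L)_L:\mathbf u_L\in C_L^N\},\qquad T\big((2^{-L}\mathbf u_L)_L\big)=(2^{-L}\mathbf R_L\mathbf u_L)_L,\qquad x=(2^{-L}\mathbf a_L)_L.$$
Then $C$ is compact and convex, $\operatorname{diam}C\le1$, and $T$ is nonexpansive.

For large $n$, choose $L=\lceil\sqrt{(2/\beta)\log n}\,\rceil\ge L_0$. Then $ns_L\le3\exp(-\beta L^2/2)$, while $N^{-1/2}\theta\ge\exp(-KL)$. Applying (3.6) in the $L$-th block, we find that every $u\in\operatorname{conv}\{x,\dots,T^nx\}$ satisfies
$$\|u-Tu\|\ge2^{-L}N^{-1/2}\theta/20\ge\exp(-K\sqrt{\log n}).$$
This completes the proof. □

## 4. Consequences

Let $r_n(q,c)$ be the supremum of $\|T_nx-TT_nx\|$ over all $(q,c)$-convex spaces, all closed convex sets $C$ of diameter at most 1, all nonexpansive $T:C\to C$ and all $x\in C$.

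**Corollary 4.1.** *For $q\ge2$ and $0<c<1$ there is $\Lambda$ such that, for all large $n$,*
$$\exp(-\Lambda\sqrt{\log n})\le r_n(q,c)\le\exp(-\sqrt{\log n}/\Lambda).$$
*In contrast, $r_n(2,1)\le(n+1)^{-1/2}$.*

**Proof.** By the power mean inequality, a $(2,c')$-convex space is $(q,c'^{\,q/2})$-convex. Apply Theorems 3.1 and 3.2 with $\epsilon$ small. The last claim is (1.2). □

The same order is sharp in the first assertion of Theorem 1.1.

**Corollary 4.2.** *Consider nonexpansive self-mappings of closed convex sets of diameter at most $1$, and let $0<s<1$.*

(a) *In a $(q,c)$-convex space, every point of $\operatorname{conv}F_s(T)$ has residual at most $\Lambda\exp(-\sqrt{\log(1/s)}/\Lambda)$, where $\Lambda=\Lambda(q,c)$.*

(b) *In the space of Theorem 3.2, for each small $s$ there are a mapping $T$ and a point of $\operatorname{conv}F_s(T)$ with residual at least $\exp(-K\sqrt{\log(1/s)})$.*

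(c) *In that space, there are no $c,r>0$ for which the inequality*
$$c\,\Big\|T\Big(\sum t_ix_i\Big)-\sum t_iTx_i\Big\|^r\le\max_{i,j}\big(\|x_i-x_j\|-\|Tx_i-Tx_j\|\big)$$
*holds for all such mappings and all convex combinations.*

**Proof.** Part (a) follows from Theorem 3.1(a) and (3.1). For (b), take the least $L$ with $s_L\le s$. The space $X_L$ embeds isometrically in $X$. Rescale $C_L$ by $1/2$, and use (i) and (ii) with all $u_i=m$. For the points in (b), the right side in (c) is at most $2s$. The norm on the left is at least $\exp(-K\sqrt{\log(1/s)})-s$. Letting $s\to0$ proves (c). □

Thus the function $\gamma$ in Bruck's inequality [4] cannot in general be a power, even for a 2-uniformly convex norm.

**Corollary 4.3.** *Under the assumptions of Theorem 3.1(c), put $\varepsilon_n=\Lambda\exp(-\sqrt{\log n}/\Lambda)$. For $u,x_0\in C$ and $\alpha_n\in[0,1]$, the sequence (1.3) satisfies*
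$$\|x_{n+1}-Tx_{n+1}\|\le2\alpha_n+\varepsilon_n,\quad\forall n\ge1.$$
*Every sequence $\{y_n\}\subset C$ satisfies $\|y_n-Ty_n\|\le2\|y_n-T_ny_n\|+\varepsilon_n$.*

**Proof.** The mapping $I-T$ is 2-Lipschitzian. Compare $x_{n+1}$ with $T_nx_n$, and $y_n$ with $T_ny_n$. □

The second estimate quantifies the step by which hybrid methods of the type in [6] pass from the Cesàro means of a mapping to the mapping itself.

## 5. Examples and comparison of rates

In this section $\operatorname{diam}C\le1$.

**Example 5.1.** Let $X$ be a Hilbert space and $u=T_nx$. The variance identity and nonexpansiveness give
$$(n+1)\|u-Tu\|^2=\sum_{i=0}^n\|T^ix-Tu\|^2-\sum_{i=0}^n\|T^ix-u\|^2\le\|x-Tu\|^2\le1.$$
This is the classical proof of (1.2). By Corollary 4.1, no polynomial bound survives if the constant $c=1$ in (1.1), with $q=2$, is replaced by any smaller number.

**Example 5.2.** The space $L^p$ is $(2,p-1)$-convex for $1<p\le2$, and $(p,1)$-convex for $2\le p<\infty$ [1]. So in $L^p$, $n\ge\exp(\Lambda_p\log^2(1/\varepsilon))$ guarantees residual at most $\varepsilon$, for $\varepsilon\le1/2$. We do not claim that this is optimal in $L^p$.

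**Example 5.3.** Let $T$ and $x$ be as in Theorem 3.2. The Krasnosel'skiĭ–Mann iterates $x_{n+1}=\frac12(x_n+Tx_n)$, $x_0=x$, have residual $O(n^{-1/2})$, as they do in every normed space [15]. Every convex combination of $x,\dots,T^nx$, even with weights chosen after the orbit is known, has residual at least $\exp(-K\sqrt{\log n})$ for large $n$. For this mapping, averaging during the iteration is therefore faster, by more than any polynomial in the iteration count, than averaging afterwards.
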